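# The Optimal Approximation Ratio for Stackelberg Network Interdiction against a Boundedly Rational Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interdiction game in which a defender covers critical nodes of an acyclic network and an adversary then draws a path from a logit model. For non-negative rewards, the analysis of Mai, Bose, Sinha and Nguyen gives the ratio $1/((1+\beta_1)(1+\beta_2))$, where $\beta_1,\beta_2$ measure the weight of paths that cross several critical nodes. We give a polynomial-time algorithm with ratio $1/\gamma$, for a parameter $\gamma\le 1+\beta_1$ that is finite on every network. Thus $\beta_2$ disappears, and a guarantee remains when $\beta_1=\infty$. The ratio is optimal: for every $\beta>0$, beating $1/(1+\beta)$ by a constant is NP-hard on instances with $\beta_1\le\beta$, even when $\beta_2$ is arbitrarily small. We also strengthen the earlier bound for rewards of arbitrary sign. The algorithm uses cutting planes derived from a concave upper bound that is rebuilt at each query point.

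## 1 Introduction

In network interdiction, a defender spends limited resources to hinder an adversary who moves through a graph [Fulkerson and Harding 1977; Israeli and Wood 2002]. Mai et al. [2023] introduced a version in which the adversary follows a logit model over paths. The defender's expected reward $\mathcal F(\mathbf x)$ is then a non-concave ratio of two sums with exponentially many terms.

Their main guarantee [Mai et al. 2023, Theorem 4] concerns a restricted problem that keeps only the paths with exactly one critical node. Its optimal solution $\tilde{\mathbf x}$ satisfies
$$
\mathcal F(\tilde{\mathbf x})+\kappa\ \ge\ \frac{\mathrm{OPT}+\kappa}{(1+\beta_1)(1+\beta_2)} .\tag{1}
$$
Here $\kappa$ bounds the sum of all absolute rewards, and $\beta_1,\beta_2$ compare the discarded paths with the retained ones. For non-negative rewards, their argument also works with $\kappa=0$. The loss in (1) is quadratic when both parameters are large. The bound says nothing if some critical node can only be visited together with another. We improve it in three ways.

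First, for non-negative rewards we obtain the ratio $1/\gamma$, up to an additive error $\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$ (Theorem 2). The parameter $\gamma$ measures how much the coverage of other nodes can change the weight of the paths through a given node. It is always finite and never exceeds $1+\beta_1$. A new algorithm is needed here, because the restricted optimum can earn only an $O(\beta_1^{-2}\log\beta_1)$ fraction of OPT (Section 6).

Second, we prove a matching hardness result (Theorem 1). Unless P = NP, the best polynomial-time ratio for non-negative rewards is exactly $1/\gamma$ in terms of $\gamma$, and exactly $1/(1+\beta_1)$ in terms of $(\beta_1,\beta_2)$.

Third, we treat rewards of either sign. Theorem 2 covers them with an additive term, and Theorem 3 gives a bound that implies (1) up to $\epsilon$. Both replace $\kappa$ by the largest total loss on a single path. We do not claim that these additive terms are optimal.

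**Notation:** Vectors are bold, $\mathbf e$ is the all-one vector, and vector inequalities hold coordinatewise. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

## 2 Related Work

**Dynamic discrete choice models.** The adversary follows the recursive logit model of Fosgerau et al. [2013], which builds on Rust [1987]. Gilbert et al. [2015] study toll setting under logit route choice numerically. Related pricing problems are treated by Pham and Mai [2026]. A path with several critical nodes resembles a bundle in multi-purchase assortment optimization [Chen et al. 2022; He et al. 2026]. Chen et al. give a 0.74-approximation for two product categories without constraints, and conditional hardness results for capacitated assortments. Their decisions are binary and their prices are fixed. In our game, one continuous variable changes both the reward and the attractiveness of a node.

**Network interdiction.** The closest work is Mai et al. [2023], from which we take the model, the binary search in the style of Dinkelbach [1967], and the evaluation of path sums by dynamic programming. They prove NP-hardness for a perfectly rational adversary with nonlinear utilities. The conference version [Mai et al. 2024] adds a near-optimal method based on path sampling and mixed-integer programming. To our knowledge, (1) is the best earlier guarantee for an efficient method, and no inapproximability result was known for their model with a boundedly rational adversary.

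**Security games and cutting planes.** When every path crosses one critical node, the game is a static quantal response security game, solved by Yang et al. [2012]. In that case $\gamma=1$. Our algorithm either accepts a point or cuts it off, in the round-or-cut style of Carr et al. [2000]. Anagnostides et al. [2025] likewise apply the ellipsoid method to a non-convex problem through cuts that preserve an unknown solution. Our contribution lies in the construction of the cuts.

## 3 Problem Formulation

The network is a directed acyclic graph with origin $s_o$ and destination $s_d$. Let $\Omega$ be the set of $s_o$–$s_d$ paths, and assume that every node lies on one of them. The set $\mathcal L$ of critical nodes is partitioned into kinds $\mathcal L_1,\dots,\mathcal L_K$. Given $0\le L^x\le U^x\le1$, the defender chooses a coverage vector in
$$
\mathcal X=\Big\{\mathbf x\in[L^x,U^x]^{\mathcal L}:\ \sum_{s\in\mathcal L_k}x_s\le M_k\ \text{ for all }k\Big\}.
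$$
We assume that $\mathcal X$ has more than one point. In particular, $L^x\mathbf e\in\mathcal X$.

At a critical node $s$, the adversary receives $w^f_sx_s+t^f_s$ and the defender receives $r_s(x_s)=w^l_sx_s+t^l_s$, where $w^f_s\le0\le w^l_s$. At any other node, the adversary receives $t^f_s$. The adversary chooses a path with probability proportional to the exponential of its total utility divided by $\mu>0$. All input data are rational. Put
$$
a_s=-w_s^f/\mu,\qquad b_s=w_s^l,\qquad y_s(x_s)=e^{-a_sx_s},\qquad c_\tau=\exp\Big(\sum_{s\in\tau}t^f_s/\mu\Big),
$$
and define the polynomials
$$
Z(\mathbf y)=\sum_{\tau\in\Omega}c_\tau\prod_{s\in\tau\cap\mathcal L}y_s,\qquad H_s(\mathbf y)=\frac{\partial Z}{\partial y_s}(\mathbf y).
$$
The term of $Z$ indexed by $\tau$ is the *weight* of $\tau$. The adversary crosses $s$ with probability $P_s(\mathbf x)=y_sH_s(\mathbf y)/Z(\mathbf y)$, where $\mathbf y=\mathbf y(\mathbf x)$. The defender's problem is
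$$
\mathrm{OPT}=\max_{\mathbf x\in\mathcal X}\mathcal F(\mathbf x),\qquad \mathcal F(\mathbf x)=\sum_{s\in\mathcal L}r_s(x_s)P_s(\mathbf x).
$$

**Interaction between critical nodes.** Call a path *single* if it crosses exactly one critical node, and *multiple* if it crosses at least two. Paths with no critical node are also allowed. The parameters in (1) are $\kappa=\max_{\mathbf x\in\mathcal X}\sum_s|r_s(x_s)|$ and
$$
\beta_1=\max_{\mathbf x\in\mathcal X,\,s\in\mathcal L}\frac{\text{weight of multiple paths through }s}{\text{weight of single paths through }s},\qquad
\beta_2=\max_{\mathbf x\in\mathcal X}\frac{\text{weight of multiple paths}}{\text{weight of single paths}} .
$$
Our parameters are
$$
\gamma_s=\frac{H_s(\mathbf y(L^x\mathbf e))}{H_s(\mathbf y(U^x\mathbf e))},\qquad \gamma=\max_{s\in\mathcal L}\gamma_s,\qquad \nu=\max_{\tau\in\Omega}\sum_{s\in\tau\cap\mathcal L}r_s(L^x)^- .
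$$
We have $\nu\le\kappa$ and $\mathcal F\ge-\nu$. Rewards are non-negative exactly when $\nu=0$.

**Proposition 1.** *Let $\Lambda=(U^x-L^x)\max_sa_s$. Let $d$ be the maximum over $s\in\mathcal L$ of the expected number of critical nodes on the path, given that it crosses $s$, at coverage $L^x\mathbf e$. Then*
$$1\le\gamma\le\min\{1+\beta_1,\ e^{(d-1)\Lambda}\}.$$

Proofs that do not follow their statements are in the appendix. As an example, consider a network in which every path crosses $d\ge2$ layers of critical nodes. It has $\beta_1=\infty$, whereas $\gamma\le e^{(d-1)\Lambda}$ regardless of its width.

Our first theorem identifies the ratio to aim for.

**Theorem 1.** *Fix positive rationals $\mu,\beta,\epsilon$. It is NP-hard to find $\mathbf x\in\mathcal X$ with*
$$\mathcal F(\mathbf x)\ge\Big(\frac1{1+\beta}+\epsilon\Big)\mathrm{OPT}.$$
*This holds even if rewards are non-negative, $w_s^f<0<w_s^l$, every path crosses one or two critical nodes, $\beta_1\le\beta$ (so $\gamma\le1+\beta$), and $\beta_2\le\epsilon$. Under the Small-Set Expansion Hypothesis, it also holds with $K=1$.*

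*Proof.* Both claims use one construction. Let $\eta>0$ be a small rational constant. Constants hidden in $O(\cdot)$ depend only on $\beta$.

**Game instance construction.** The critical nodes are a set $I$ of *posts*, a set $J$ of *connectors*, and one *anchor*. Each post has an arc from $s_o$ and a two-arc route to $s_d$. Each connector, and the anchor, has a two-arc route from $s_o$ and an arc to $s_d$. Selected pairs $(i,j)\in I\times J$ have a two-arc route from $i$ to $j$.

Each two-arc route has its own non-critical middle node, and $t^f_s=0$ at all other nodes. There is one single path for each critical node $s$, one multiple path for each selected pair $(i,j)$, and no other path. Their coefficients $c_s$ and $c_{ij}$ can be prescribed independently, by giving the middle nodes utilities $\mu\ln c_s$ and $\mu\ln c_{ij}$.

Take integers $p,p'\ge1$ and a non-negative $I\times J$ matrix $W$ with row sums $1$ and column sums at most $|I|/p'$. Select the pairs with $W_{ij}>0$, and set
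$$
c_{\rm anchor}=1,\qquad c_i=\frac{\eta}{|I|},\qquad c_j=\frac{\eta}{p'},\qquad c_{ij}=\frac{\beta\eta W_{ij}}{|I|}.
$$
Let $[L^x,U^x]=[0,1]$. Posts have reward $r_i(x_i)=|I|x_i/(\eta p)$, and all other rewards are zero. Posts and the anchor have $a_s=0$. The conditions on $W$ give $\beta_1\le\beta$. The anchor gives $\beta_2\le\beta\eta$.

The budgets below will force $\sum_{i\in I}x_i\le p$. Define
$$
B=\frac1p\sum_{i,j}x_iW_{ij}y_j\le 1,\qquad Y=\frac1{p'}\sum_{j\in J}y_j .
$$
Summing over paths gives
$$
\frac{\frac1p\sum_{i\in I}x_i+\beta B}{1+\eta(1+\beta+Y)}\ \le\ \mathcal F(\mathbf x)\ \le\ \frac{1+\beta B}{1+\eta Y}.\tag{2}
$$
In particular, $\mathcal F(\mathbf x)\le1$ whenever $Y\ge\beta/\eta$.

**Reduction from Label Cover.** An instance is a biregular bipartite graph $(V_1,V_2,E)$ with maps $\pi_e:\Sigma_1\to\Sigma_2$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. For every $\zeta>0$, there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\zeta$ fraction of the edges [Arora et al. 1998; Raz 1998; see Feige 1998 for regularity]. Take $\zeta=\eta^3/\beta$.

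Let $I=V_1\times\Sigma_1$, $J=V_2\times\Sigma_2$, $p=|V_1|$ and $p'=|V_2|$. Let $W_{(u,\sigma),(v,\sigma')}$ be the fraction of edges $e$ at $u$ that end at $v$ and have $\pi_e(\sigma)=\sigma'$. Rows sum to $1$. By biregularity, columns sum to at most $|\Sigma_1||V_1|/|V_2|=|I|/p'$.

The posts of each $u\in V_1$ form a kind with one resource. The remaining critical nodes form a kind with one resource per node. Set $a_j=|\Sigma_2|$ for $j\in J$. Then
$$
B=\mathbb E_{e=(u,v)}\sum_{\sigma}x_{(u,\sigma)}\,y_{(v,\pi_e(\sigma))}.
$$

Suppose a labeling satisfies all edges. Fully cover the posts that it selects and the connectors that it does not select, and cover nothing else. Then $\sum_ix_i=p$, $B=1$ and $Y\le2$. By (2), $\mathrm{OPT}\ge1+\beta-O(\eta)$.

Now suppose every labeling satisfies at most a $\zeta$ fraction of the edges. Consider $\mathbf x\in\mathcal X$ with $Y<\beta/\eta$. The numbers $Y_v=\sum_{\sigma'}y_{(v,\sigma')}$ have average $Y$. By Markov's inequality and regularity, at most an $\eta$ fraction of the edges have $Y_v>\beta/\eta^2$. These edges contribute at most $\eta$ to $B$.

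Independently give each $u$ the label $\sigma$ with probability at least $x_{(u,\sigma)}$, and each $v$ the label $\sigma'$ with probability $y_{(v,\sigma')}/Y_v$. The expected fraction of satisfied edges is at least $(B-\eta)\eta^2/\beta$. Hence $B\le2\eta$, and (2) gives $\mathrm{OPT}\le1+2\beta\eta$.

**Reduction for one kind of resource.** Let $W$ be the normalized adjacency matrix of a regular graph on $n$ vertices. The Small-Set Expansion Hypothesis [Raghavendra and Steurer 2010] states that for every $\zeta>0$ there is a constant value of $p/n$ for which the following cases are NP-hard to distinguish:

- some set $S$ of $p$ vertices has $\mathbf 1_S^\top W\mathbf 1_S\ge(1-\zeta)p$;
- every set $S$ of $p$ vertices has $\mathbf 1_S^\top W\mathbf 1_S\le\zeta p$.

We may assume $p\ge2$. Let $t=\lceil\beta/\eta\rceil$ and $\zeta=\eta/(9t)$. Let $I$ and $J$ be copies of the vertex set, $p'=p$, and $a_j=n^2/\eta$. All critical nodes share the budget $p$.

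In the first case, put coverage $1-\eta$ on the posts in $S$ and $\eta/n$ on the connectors outside $S$. This is feasible and has $B\ge(1-\eta)(1-\zeta)$ and $Y\le2$. So $\mathrm{OPT}\ge1+\beta-O(\eta)$.

In the second case, suppose $Y<\beta/\eta$. Maximize the bilinear form $B$ over vectors in $[0,1]^n$ with $\sum_ix_i\le p$ and $\sum_jy_j\le tp$. The maximum is attained at the indicator vectors of two sets, of sizes at most $p$ and $tp$. Split them into $3$ and $3t$ pieces of size at most $\lfloor p/2\rfloor$. Any two pieces lie in a common set of size $p$, so each pair contributes at most $\zeta$ to $B$. Thus $B\le9t\zeta=\eta$, and $\mathrm{OPT}\le1+\beta\eta$.

**Rational data and strict signs.** Round each $\mu\ln c_s$ up, and each $\mu\ln c_{ij}$ down, to a rational within $\mu\eta$. Replace every zero $a_s$ or $b_s$ by $\eta$. Each path weight changes by a factor in $[e^{-3\eta},e^{3\eta}]$, and each path reward grows by at most $2\eta$. So the new objective lies between $e^{-6\eta}\mathcal F$ and $e^{6\eta}\mathcal F+2\eta$. We still have $\beta_1\le\beta$, and now $\beta_2\le e^\eta\beta\eta$.

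Both reductions therefore separate $\mathrm{OPT}\ge1+\beta-O(\eta)$ from $\mathrm{OPT}\le1+O(\eta)$. Since $\mathcal F$ can be evaluated to any accuracy (Proposition 2), a sufficiently small $\eta$ proves the theorem. ∎

## 4 Cutting-Plane-based Binary Search Algorithm

The algorithm performs binary search on a target value $\delta$. For each target, it runs the ellipsoid method on $\mathcal X$. Each query point either yields an acceptable strategy or yields a half-space containing all sufficiently good strategies.

### 4.1 Compact Representation around a Base Point

Fix a *base point* $\boldsymbol\ell$ and a number $\bar\gamma$ in one of two ways:
$$
(\boldsymbol\ell,\bar\gamma)=(\mathbf y(U^x\mathbf e),\ \gamma),\qquad\text{or, if }\beta_1<\infty,\qquad(\boldsymbol\ell,\bar\gamma)=(\mathbf 0,\ 1+\beta_1).
$$
Let $h_s=H_s(\boldsymbol\ell)$. Each $H_s$ is non-decreasing, and $y_sH_s(\mathbf 0)$ is the weight of the single paths through $s$. So in both cases
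$$
\boldsymbol\ell\le\mathbf y(\mathbf x),\qquad h_s\le H_s(\mathbf y(\mathbf x))\le\bar\gamma h_s\qquad(\mathbf x\in\mathcal X).\tag{3}
$$

If $V$ is a polynomial with non-negative coefficients and $\mathbf 0\le\mathbf z\le\mathbf y$, integration along the segment gives
$$
\sum_s(y_s-z_s)\,\partial_sV(\mathbf z)\le V(\mathbf y)-V(\mathbf z)\le\sum_s(y_s-z_s)\,\partial_sV(\mathbf y).\tag{4}
$$
Split $Z$ into its tangent at $\boldsymbol\ell$ and a remainder:
$$
T(\mathbf y)=Z(\boldsymbol\ell)+\sum_sh_s(y_s-\ell_s),\qquad Q(\mathbf y)=Z(\mathbf y)-T(\mathbf y).
$$
By (4), $Q$ is non-negative and non-decreasing on $\{\mathbf y\ge\boldsymbol\ell\}$. With $r_s=r_s(x_s)$ and $\mathbf y=\mathbf y(\mathbf x)$, define
$$
G_\delta(\mathbf x)=\sum_sh_sr_sy_s-\delta\,T(\mathbf y)-\delta^+Q(\mathbf y),
$$
$$
E_\delta(\mathbf x)=\frac{\sum_sr_s^-y_s\,(H_s(\mathbf y)-h_s)-\delta^-Q(\mathbf y)}{Z(\mathbf y)},\qquad
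\Psi_\delta(\mathbf x)=\mathcal F(\mathbf x)+E_\delta(\mathbf x)-\delta .
$$
The function $G_\delta$ identifies the strategies that our cuts must preserve. The function $\Psi_\delta$ decides whether a strategy is accepted. For non-negative rewards and $\delta\ge0$, they simplify to $G_\delta=\sum_sh_sr_sy_s-\delta Z$ and $\Psi_\delta=\mathcal F-\delta$.

### 4.2 Trimming and Cutting

The function $G_\delta$ need not be concave, so we cannot simply cut with its gradient. Given $\delta$ and a query point $\mathbf x\in\mathcal X$, set
$$
\alpha_s=\big(\delta-r_s(x_s)^+\big)^+,\qquad
\theta_s=\begin{cases}\alpha_s/\delta&\text{if }\delta>0,\\0&\text{if }\delta\le0,\end{cases}\qquad
\rho_s=r_s(x_s)-\delta+\alpha_s .
$$
Then $\theta_s\in[0,1]$ and $\delta^+\theta_s=\alpha_s$. For $\mathbf u\in\mathcal X$, define the *damped weights*
$$
z_s(\mathbf u)=\theta_s\,y_s(u_s)+(1-\theta_s)\,\ell_s .
$$
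The more of the target a node earns at the query point, the closer its weight is moved to the base point. The *cut vector* $\mathbf m$ is given by
$$
m_s=y_s(x_s)\Big[h_s\,(b_s-a_s\rho_s)^++a_s\alpha_sH_s(\mathbf z(\mathbf x))\Big].\tag{5}
$$

The *trimmed strategy* $\mathbf x'$ is defined coordinatewise. If $b_s\ge a_s\rho_s$, let $x'_s=x_s$. Otherwise $a_s>0$ and $\rho_s>0$. This forces $\alpha_s=0$, since $\alpha_s>0$ would give $\rho_s=-r_s(x_s)^-\le0$. Hence $a_s(r_s(x_s)-\delta)>b_s$, and we *trim* $s$ by setting
$$
x'_s=\min\{t\in[L^x,x_s]:\ a_s(r_s(t)-\delta)\ge b_s\}.\tag{6}
$$
Since $L^x\mathbf e\le\mathbf x'\le\mathbf x$, we have $\mathbf x'\in\mathcal X$.

Call a coordinate *free* if it is not constant on $\mathcal X$. The ellipsoid method works in the $n$ free coordinates, and we restrict $\mathbf m$ to them. In these coordinates, $\mathcal X$ contains a cube of side $\sigma>0$. Here $\sigma$ is the minimum of $U^x-L^x$ and the positive numbers among $M_k/|\mathcal L_k|-L^x$. Let
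$$
R=1+\sum_s\max_{t\in[L^x,U^x]}|r_s(t)|,\qquad C=1+\sum_s(b_s+a_sR).
$$

**Proposition 2.** *For rational $\mathbf x\in\mathcal X$ and $\delta$, one can compute $\mathbf x'$ and decide whether $\mathbf m=\mathbf 0$ in polynomial time. One can compute $\mathcal F(\mathbf x)$, $\Psi_\delta(\mathbf x')$ and, if $\mathbf m\neq\mathbf 0$, $\mathbf m/\|\mathbf m\|_\infty$ to additive accuracy $\xi$ in time polynomial in the input length and $\log(1/\xi)$.*

**Algorithm 1** (base point $\boldsymbol\ell$, accuracy $\epsilon\in(0,1)$).

1. Set $\eta=\epsilon/4$, $\delta_{\rm lo}=-\nu$, $\delta_{\rm hi}=R$ and $\hat{\mathbf x}=L^x\mathbf e$.
2. While $\delta_{\rm hi}-\delta_{\rm lo}>\eta$, run Test$(\delta)$ at the midpoint $\delta$. If it accepts a strategy, store that strategy as $\hat{\mathbf x}$ and set $\delta_{\rm lo}=\delta$. Otherwise set $\delta_{\rm hi}=\delta$.
3. Return $\hat{\mathbf x}$.

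**Test$(\delta)$.** Run the central-cut ellipsoid method with volume threshold $\frac12(\eta\sigma/C)^n$. Treat each query $\mathbf x$ as follows.

- If $\mathbf x\notin\mathcal X$, cut with a violated constraint.
- Otherwise, estimate $\Psi_\delta(\mathbf x')$ within $\eta$. If the estimate is at least $-\eta$, accept $\mathbf x'$.
- Otherwise, reject if $\mathbf m=\mathbf 0$. If $\mathbf m\ne\mathbf 0$, keep the half-space $\{\mathbf u:\mathbf m\cdot(\mathbf u-\mathbf x)\ge0\}$.

Reject if the method reaches the volume threshold.

## 5 Guaranteed Approximate Solutions

### 5.1 Main Results

**Theorem 2.** *With $\boldsymbol\ell=\mathbf y(U^x\mathbf e)$, Algorithm 1 runs in time polynomial in the input length and $\log(1/\epsilon)$, and returns $\hat{\mathbf x}\in\mathcal X$ with*
$$
\mathcal F(\hat{\mathbf x})\ \ge\ \frac{\mathrm{OPT}}{\gamma}-2\nu\Big(1-\frac1\gamma\Big)-\epsilon .
$$
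*If rewards are non-negative, then*
$$
\mathcal F(\hat{\mathbf x})+\epsilon\ \ge\ \max_{\mathbf x\in\mathcal X}\sum_s\frac{r_s(x_s)P_s(\mathbf x)}{\gamma_s}\ \ge\ \frac{\mathrm{OPT}}{\gamma}\ \ge\ \frac{\mathrm{OPT}}{1+\beta_1}.
$$

By Theorem 1, neither of the last two ratios can be improved by a constant unless P = NP. The other base point gives a direct comparison with (1) for rewards of any sign.

**Theorem 3.** *Let $\beta_1<\infty$ and $D=(\mathrm{OPT}+\nu)/(1+\beta_1)$. With $\boldsymbol\ell=\mathbf 0$, Algorithm 1 runs in time polynomial in the input length and $\log(1/\epsilon)$, and returns $\hat{\mathbf x}\in\mathcal X$ with*
$$
\mathcal F(\hat{\mathbf x})+\nu+\epsilon\ \ge\ D-\frac{\beta_2}{1+\beta_2}\min\{\nu,D\}\ \ge\ \frac{\mathrm{OPT}+\nu}{(1+\beta_1)(1+\beta_2)} .
$$

The lower bound on $\mathcal F$ in (1) is non-increasing in $\kappa$, and $\nu\le\kappa$. So even the weaker inequality of Theorem 3 implies the guarantee (1), up to $\epsilon$.

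### 5.2 Proofs

We use three lemmas. The first shows that $G_\delta$ is non-negative at good strategies. It is the only source of the multiplicative loss.

**Lemma 1.** *For $\delta\ge-\nu$ and $\mathbf u\in\mathcal X$,*
$$
G_\delta(\mathbf u)\ \ge\ Z(\mathbf y(\mathbf u))\Big(\frac{\mathcal F(\mathbf u)+\nu}{\bar\gamma}-\nu-\delta\Big).
$$

The second lemma is the main step. Damping leads to a concave upper bound on $G_\delta$. At the trimmed point, the increase caused by damping is paid for by the rewards that $G_\delta$ omits.

**Lemma 2.** *For every $\delta$ and all $\mathbf x,\mathbf u\in\mathcal X$, the trimmed strategy $\mathbf x'$ and the cut vector $\mathbf m$ of $\mathbf x$ satisfy*
$$
G_\delta(\mathbf u)\ \le\ Z(\mathbf y(\mathbf x'))\,\Psi_\delta(\mathbf x')+\mathbf m\cdot(\mathbf u-\mathbf x).
$$

The third lemma turns these cuts into a guarantee. The algorithm does not need to know the functions $\Phi$ and $\lambda$ that appear in it.

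**Lemma 3.** *Algorithm 1 runs in time polynomial in the input length and $\log(1/\epsilon)$. Let $\Phi:\mathcal X\to[-\nu,R]$ be $C$-Lipschitz for $\|\cdot\|_\infty$, with maximum $\Phi^*$. Let $\lambda:[-\nu,\infty)\to[0,\infty)$ be such that $\delta-\lambda(\delta)$ is non-decreasing and 1-Lipschitz. Suppose that for all $\delta\ge-\nu$ and $\mathbf u\in\mathcal X$:*

*(i) $\Phi(\mathbf u)\ge\delta$ implies $G_\delta(\mathbf u)\ge0$;*

*(ii) $E_\delta(\mathbf u)\le\lambda(\delta)$.*

*Then $\mathcal F(\hat{\mathbf x})\ge\Phi^*-\lambda(\Phi^*)-\epsilon$.*

*Completing the proof of Theorem 2.* We have $\partial P_s/\partial x_j=-a_j\operatorname{Cov}(\mathbf 1[s\in\tau],\mathbf 1[j\in\tau])$, which is at most $a_j$ in absolute value. Hence $\sum_s\omega_sr_sP_s$ is $C$-Lipschitz for any constants $\omega_s\in[0,1]$.

Take $\Phi=(\mathcal F+\nu)/\gamma-\nu$. It is $C$-Lipschitz and lies between $-\nu$ and $\mathcal F\le R$. Lemma 1 gives (i). By (3), $H_s-h_s\le(1-1/\gamma)H_s$. Since $Q\ge0$,
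$$
E_\delta\le\Big(1-\frac1\gamma\Big)\sum_sr_s^-P_s\le\Big(1-\frac1\gamma\Big)\nu .
$$
So (ii) holds with the constant $\lambda=(1-1/\gamma)\nu$, and Lemma 3 gives the first claim.

If $\nu=0$, take $\Phi=\sum_sr_sP_s/\gamma_s$ and $\lambda=0$. Since $h_s\ge H_s/\gamma_s$, we have $G_\delta\ge Z\cdot(\Phi-\delta)$ for $\delta\ge0$. Also $E_\delta=0$. Lemma 3 and Proposition 1 give the second claim. ∎

*Completing the proof of Theorem 3.* Take $\Phi=(\mathcal F+\nu)/(1+\beta_1)-\nu$, so that $\Phi^*=D-\nu$. As above, $\Phi$ has the required range and Lipschitz constant, and it satisfies (i).

For $\boldsymbol\ell=\mathbf 0$, the remainder $Q$ is the total weight of the multiple paths, so $Q/Z\le\beta_2/(1+\beta_2)$. Also, $y_s(H_s-h_s)$ is the weight of the multiple paths through $s$, so $\sum_sr_s^-y_s(H_s-h_s)\le\nu Q$. For $\delta\ge-\nu$, it follows that
$$
E_\delta\le(\nu-\delta^-)\frac QZ\le\frac{\beta_2}{1+\beta_2}\min\{\nu,\nu+\delta\}=:\lambda(\delta).
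$$
The function $\delta-\lambda(\delta)$ has slopes in $[0,1]$, so Lemma 3 gives the first inequality. The second follows from $\min\{\nu,D\}\le D$. ∎

## 6 Comparison with the Restricted Problem

The restricted problem of Mai et al. [2023] maximizes the expected reward after all non-single paths are deleted. We show that no sharper analysis of its optimum could give Theorem 2.

Let $\beta\ge3$ and $[L^x,U^x]=[0,1]$. Use the network layout of Theorem 1 with posts $1,3$, connectors $2,4$ and anchor $5$, and the following data.

| Node $s$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $c_s$ | $1/\beta$ | $1/\beta$ | $1$ | $1$ | $3\ln\beta$ |
| $a_s$ | $0$ | $\ln\beta$ | $\ln\beta$ | $0$ | $1$ |
| $r_s$ (constant) | $\beta$ | $0$ | $0$ | $0$ | $0$ |

The multiple paths have $c_{12}=1$ and $c_{34}=\beta$, so $\beta_1=\beta$. Nodes 3 and 5 share one resource. Each other node has its own.

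The restricted objective is the reciprocal of $(1+y_2)/\beta+y_3+1+3y_5\ln\beta$. Moving coverage from node 3 to node 5 always improves it, because $3y_5\ge3/e>y_3$. So every restricted optimum $\tilde{\mathbf x}$ has $x_2=x_5=1$ and $x_3=0$.

In the full game, $\mathcal F=(1+\beta y_2)/Z$. At $\tilde{\mathbf x}$ we have $Z\ge\beta$, so $\mathcal F(\tilde{\mathbf x})\le2/\beta$. Covering only node 3 gives $Z=3+3/\beta+3\ln\beta$, so $\mathrm{OPT}\ge(1+\beta)/(4+3\ln\beta)$. Therefore
$$
\frac{\mathcal F(\tilde{\mathbf x})}{\mathrm{OPT}}\le\frac{8+6\ln\beta}{\beta(1+\beta)},
$$
while Theorem 2 guarantees the ratio $1/(1+\beta)$. The example concerns the strategy to which (1) applies. It does not cover the local search that Mai et al. run afterwards.

## 7 Conclusion

For non-negative rewards, we have determined the approximation threshold of logit network interdiction: it is $1/\gamma$, or $1/(1+\beta_1)$ in the parameters of earlier work. For signed rewards we have improved the known bound, but the optimal dependence on $\nu$ remains open. It would also be useful to prove the threshold for one kind of resource assuming only P ≠ NP, and to evaluate the cuts (5) in a practical cutting-plane solver.

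## A Detailed Proofs

### A.1 Proof of Proposition 1

Draw $\tau$ from the adversary's distribution at coverage $L^x\mathbf e$. By the definition of $H_s$,
$$
\frac1{\gamma_s}=\mathbb E\Big[\exp\Big(-(U^x-L^x)\sum_{j\in\tau\cap\mathcal L,\ j\ne s}a_j\Big)\ \Big|\ s\in\tau\Big].
$$
The random variable lies in $(0,1]$, so $\gamma_s\ge1$. It equals $1$ on single paths, whose conditional probability is at least $1/(1+\beta_1)$. By Jensen's inequality, its expectation is also at least $e^{-(d-1)\Lambda}$. ∎

### A.2 Proof of Proposition 2

The quantities $\alpha_s,\theta_s,\rho_s$ and $x'_s$ are rational and are computed exactly. For $\mathbf y\ge\mathbf 0$, let $\omega_s=e^{t^f_s/\mu}y_s$ at critical nodes and $\omega_s=e^{t^f_s/\mu}$ elsewhere. Starting from $f_{s_o}=g_{s_d}=1$, compute
$$
f_s=\sum_{j\to s}f_j\omega_j,\qquad g_s=\sum_{s\to j}\omega_jg_j
$$
in topological and reverse topological order. Then $Z(\mathbf y)=\omega_{s_o}g_{s_o}$ and $H_s(\mathbf y)=f_se^{t^f_s/\mu}g_s$.

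Thus every required value of $Z$, $H_s$ and $m_s$ is built from non-negative rationals and exponentials of rationals by polynomially many additions and multiplications. Use floating-point numbers with exponents written in binary. There is no cancellation, so polynomially many bits give relative accuracy $\xi$, and zeros are detected exactly. This handles $\mathbf m$.

Both $\mathcal F$ and $\Psi_\delta$ are linear combinations of
$$1,\qquad y_sH_s/Z,\qquad y_sh_s/Z,\qquad \ell_sh_s/Z,\qquad Z(\boldsymbol\ell)/Z,$$
with rational coefficients of polynomial length. These ratios lie in $[0,1]$, so relative accuracy for them gives the required additive accuracy. ∎

### A.3 Proof of Lemma 1

Write $r_s=r_s(u_s)$ and $\mathbf y=\mathbf y(\mathbf u)$. Keeping the numbers $r_s$ fixed, consider the polynomial
$$
V(\mathbf v)=\sum_{\tau\in\Omega}c_\tau\Big(\nu-\sum_{s\in\tau\cap\mathcal L}r_s^-\Big)\prod_{s\in\tau\cap\mathcal L}v_s=\nu Z(\mathbf v)-\sum_sr_s^-v_sH_s(\mathbf v).
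$$
Its coefficients are non-negative, by the definition of $\nu$ and because rewards are non-decreasing in coverage. By (3),
$$\partial_sV(\mathbf y)\le(\nu-r_s^-)H_s(\mathbf y)\le\bar\gamma(\nu-r_s^-)h_s.$$
Using (4), $V(\boldsymbol\ell)\ge0$ and $\bar\gamma\ge1$, we obtain
$$
V(\mathbf y)\le\bar\gamma\Big[V(\boldsymbol\ell)+\sum_s(\nu-r_s^-)h_s(y_s-\ell_s)\Big]=\bar\gamma\Big[\nu T(\mathbf y)-\sum_sr_s^-h_sy_s\Big].
$$
Adding $\sum_sr_s^+y_sH_s(\mathbf y)\le\bar\gamma\sum_sr_s^+y_sh_s$ gives
$$
(\mathcal F(\mathbf u)+\nu)\,Z(\mathbf y)\le\bar\gamma\Big[\sum_sh_sr_sy_s+\nu T(\mathbf y)\Big].
$$
Finally, $\delta^+\le\delta+\nu$ and $Q(\mathbf y)\ge0$, so
$$
G_\delta(\mathbf u)\ge\sum_sh_sr_sy_s+\nu T(\mathbf y)-(\delta+\nu)Z(\mathbf y).
$$
The last two inequalities prove the lemma. ∎

### A.4 Proof of Lemma 2

Keep $\alpha_s,\theta_s,\rho_s$ fixed at their values for $\mathbf x$.

**Step 1: damping.** Define
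$$
\widehat G(\mathbf u)=G_\delta(\mathbf u)+\delta^+\big[Q(\mathbf y(\mathbf u))-Q(\mathbf z(\mathbf u))\big].
$$
Since $\boldsymbol\ell\le\mathbf z(\mathbf u)\le\mathbf y(\mathbf u)$ and $Q$ is non-decreasing there, $G_\delta\le\widehat G$ on $\mathcal X$. Substituting $Q=Z-T$ and $\delta^+\theta_s=\alpha_s$ gives
$$
\widehat G(\mathbf u)=\text{const}+\sum_sh_s\psi_s(u_s)-\delta^+Z(\mathbf z(\mathbf u)),\qquad \psi_s(t)=(r_s(t)-\delta+\alpha_s)\,y_s(t).\tag{7}
$$

**Step 2: an affine upper bound.** We claim that
$$
\psi_s(u_s)\le\psi_s(x'_s)+y_s(x_s)(b_s-a_s\rho_s)^+(u_s-x_s).\tag{8}
$$

Suppose first that $s$ is not trimmed. Drop the subscript $s$, so that $b\ge a\rho$, and put $\Delta=u-x$. After division by $y(x)$, the claim reads
$$
e^{-a\Delta}(\rho+b\Delta)\le\rho+(b-a\rho)\Delta .
$$
For every real $\Delta$ we have $\Delta e^{-a\Delta}\le\Delta$. If $\rho<0$, the claim follows from this and $e^{-a\Delta}\ge1-a\Delta$. If $\rho\ge0$, write the left side as
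$$\rho\,e^{-a\Delta}(1+a\Delta)+(b-a\rho)\,\Delta e^{-a\Delta},$$
and use in addition that $e^{-a\Delta}(1+a\Delta)\le1$.

Suppose next that $s$ is trimmed. Then $\alpha_s=0$, and $\psi_s$ has derivative $y_s(t)[b_s-a_s(r_s(t)-\delta)]$. By (6), this is positive on $[L^x,x'_s)$ and non-positive on $[x'_s,U^x]$. So $x'_s$ maximizes $\psi_s$ on $[L^x,U^x]$, which is (8).

Expanding the products shows that $Z(\mathbf z(\mathbf u))$ is a non-negative combination of exponentials of linear functions of $\mathbf u$. It is therefore convex, and its tangent at $\mathbf x$ gives
$$
-\delta^+Z(\mathbf z(\mathbf u))\le-\delta^+Z(\mathbf z(\mathbf x))+\sum_sa_s\alpha_sy_s(x_s)H_s(\mathbf z(\mathbf x))(u_s-x_s).\tag{9}
$$
Trimmed nodes have $\theta_s=0$, so $\mathbf z(\mathbf x)=\mathbf z(\mathbf x')$. Combining (7), (8) and (9), we get
$$
G_\delta(\mathbf u)\le\widehat G(\mathbf u)\le\widehat G(\mathbf x')+\mathbf m\cdot(\mathbf u-\mathbf x).
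$$

**Step 3: the value at the trimmed point.** From now on, evaluate $r_s$, $\mathbf y$ and $\mathbf z$ at $\mathbf x'$. A trimmed node has $r_s\ge\delta$ by (6). So $\alpha_s=(\delta-r_s^+)^+$ remains true for every node. Hence
$$
\delta^+(y_s-z_s)=(\delta^+-\alpha_s)(y_s-\ell_s)=\min\{\delta^+,r_s^+\}(y_s-\ell_s)\le r_s^+y_s .
$$
Applying (4) to $Z$, and using $H_s(\mathbf y)\ge h_s$, gives
$$
\delta^+[Q(\mathbf y)-Q(\mathbf z)]\le\sum_s\delta^+(y_s-z_s)(H_s(\mathbf y)-h_s)\le\sum_sr_s^+y_s(H_s(\mathbf y)-h_s).
$$
Since $r_s^+=r_s+r_s^-$ and $\delta T+\delta^+Q=\delta Z+\delta^-Q$, we conclude that
$$
\widehat G(\mathbf x')\le\sum_sr_sy_sH_s(\mathbf y)+\sum_sr_s^-y_s(H_s(\mathbf y)-h_s)-\delta Z(\mathbf y)-\delta^-Q(\mathbf y)=Z(\mathbf y)\,\Psi_\delta(\mathbf x').
$$
Together with Step 2, this proves the lemma. ∎

### A.5 Proof of Lemma 3

We use the central-cut ellipsoid method in the following form [Grötschel et al. 1988, Theorem 3.2.1]. Given $n$ and a rational $v>0$, it runs in oracle-polynomial time. Each query consists of a rational point $\mathbf x$ and a tolerance $\xi>0$. Let $\mathcal C\subseteq[0,1]^n$ be closed and convex, possibly empty. Suppose every query is answered by a rational $\mathbf c$ with $\|\mathbf c\|_\infty=1$ and $\mathbf c\cdot\mathbf u\le\mathbf c\cdot\mathbf x+\xi$ for all $\mathbf u\in\mathcal C$. Then the method ends with an ellipsoid of volume at most $v$ that contains $\mathcal C$.

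We implement the cut in Test by a rational $\mathbf c$ with $\|\mathbf c\|_\infty=1$ that is within $\xi/n$ of $-\mathbf m/\|\mathbf m\|_\infty$ in each coordinate. By Proposition 2, each test takes polynomial time. The number $\nu$ is found by a longest-path computation, and there are $O(\log((R+\nu)/\eta))$ tests. This proves the time bound.

**Every target $\delta\in[-\nu,\Phi^*-\eta]$ is accepted.** Let $\mathbf x^*$ maximize $\Phi$, and put
$$\mathcal C=\mathbf x^*+\frac{\eta}{C}(\mathcal X-\mathbf x^*)\subseteq\mathcal X.$$
This set has volume at least $(\eta\sigma/C)^n$. On it, $\Phi\ge\Phi^*-\eta\ge\delta$, so $G_\delta\ge0$ by (i).

If a feasible query $\mathbf x$ does not lead to acceptance, then $\Psi_\delta(\mathbf x')<0$. Lemma 2 then gives $\mathbf m\cdot(\mathbf u-\mathbf x)>0$ for all $\mathbf u\in\mathcal C$. So $\mathbf m\ne\mathbf 0$, and the cut is valid for $\mathcal C$. Cuts at infeasible queries are valid because $\mathcal C\subseteq\mathcal X$. A test that never accepted would therefore enclose $\mathcal C$ in an ellipsoid of at most half its volume, which is impossible.

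**The returned value.** At termination, $\delta_{\rm hi}$ is either $R$ or a rejected target. So $\delta_{\rm hi}\ge\Phi^*-\eta$, and hence $\delta_{\rm lo}\ge\Phi^*-2\eta$. If some test accepted, then $\Psi_{\delta_{\rm lo}}(\hat{\mathbf x})\ge-2\eta$, and (ii) gives
$$
\mathcal F(\hat{\mathbf x})\ge\delta_{\rm lo}-\lambda(\delta_{\rm lo})-2\eta .
$$
If no test accepted, the same inequality holds because $\mathcal F\ge-\nu=\delta_{\rm lo}$. Since $\delta-\lambda(\delta)$ is non-decreasing and 1-Lipschitz,
$$
\mathcal F(\hat{\mathbf x})\ge\Phi^*-\lambda(\Phi^*)-4\eta=\Phi^*-\lambda(\Phi^*)-\epsilon .\qquad∎
$$
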